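\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Com}{\mathcal{C}}
\newcommand{\Fm}{\mathcal{L}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Mod}{\mathfrak{M}}
\newcommand{\CM}{\mathtt{CM}}
\newcommand{\Kc}{\mathtt{K}}
\newcommand{\Sc}{\mathtt{S}}
\newcommand{\kn}[2]{#1\,\mathsf{k}\,#2}
\newcommand{\kk}[1]{\mathsf{k}_{#1}}
\newcommand{\sg}[2]{\{\![#1]\!\}_{#2}}
\newcommand{\msgs}{\mathrm{msgs}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Thy}{\mathrm{Th}}
\newcommand{\LiP}{\mathrm{LiP}}
\newcommand{\R}[1]{\mathrel{R_{#1}}}
\newcommand{\Rp}[1]{\mathrel{R^{+}_{#1}}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

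\title{Short Proofs for the Logic of Interactive Proofs\\
(Adequacy and Equipotency)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two principal theorems of Kramer's
\emph{A Logic of Interactive Proofs}. The first says that the logic LiP is
sound and complete for its abstract Kripke semantics. We take that semantics
over arbitrary state spaces, as Kramer's completeness proof does, and impose
its signature condition for each reviewer, as his soundness proof requires.
One lemma then serves both directions, no derived law of LiP is needed, and
strong adequacy follows as well. The second theorem says that simply typed
interactive Combinatory Logic is isomorphic, and hence equipotent, to simply
typed Combinatory Logic. We prove it by erasing agent names, without
intuitionistic logic or the Curry-Howard correspondence. Erasure preserves and
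reflects types, matches reductions step for step, and is bijective modulo
extensional equality.

\medskip\noindent
\textbf{Keywords\ } adequacy; interactive Combinatory Logic; interactive
proofs; label erasure; tight Kripke models.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper is about the meta-theory of two systems introduced by Kramer
\cite{Kra12a}: the Logic of interactive Proofs (LiP), a modal logic in which
messages act as proofs, and typed interactive Combinatory Logic (TiCL), a
calculus of programs whose combinators belong to agents.

\subsection{Motivation, Goal \& Problem}
\subsubsection{Motivation}
Each system has its principal theorem. The \emph{Adequacy} theorem matches the
axioms of LiP with a Kripke semantics. The \emph{Fundamental Isomorphism of
Interactive Computation} matches TiCL with ordinary typed Combinatory Logic
(TCL), and yields that the two have the same computational power. In
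\cite{Kra12a}, the first draws on a library of formal derivations, and the
second on a chain of three isomorphisms through two intuitionistic logics.

\subsubsection{Goal}
We want to obtain both theorems directly from the definitions.

\subsubsection{Problem}
For adequacy, the laws of the logic are compared with the conditions on models
twice: semantically for soundness, and by formal deduction for completeness.
For the isomorphism, programs are compared through the formulas that they
prove, which does not by itself show what they compute.

\subsection{Solution \& Methodology}
\subsubsection{Solution}
We make the first comparison only once, and semantically. We make the second
on the programs themselves.

\subsubsection{Methodology}
\begin{enumerate}
\item We determine exactly when the formulas true throughout an
\emph{arbitrary} Kripke structure form an LiP-theory. The answer is the list
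of conditions on LiP-models, except that accessibility in their conclusions
is relaxed. Every LiP-model meets the relaxed conditions, which gives
soundness. In the canonical structure the relaxation changes nothing, which
gives completeness.
\item We erase the agent names from the combinators. A name determines
\emph{who} performs a reduction step, but not \emph{whether} the step is
possible, and it has no effect on types.
\end{enumerate}

\subsection{Contribution \& Roadmap}
\subsubsection{Contribution}
We contribute:
\begin{enumerate}
\item a short proof of \emph{adequacy} (Theorem~\ref{thm:adequacy}) for the
abstract semantics, read as in Remark~\ref{rem:reading}, whose only external
ingredient is propositional compactness;
\item \emph{strong adequacy} for the same semantics
(Corollary~\ref{cor:strong}), which \cite{Kra12a} leaves for future work;
\item a short proof of the \emph{isomorphism} of TiCL with TCL, as a bijection
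of typed terms modulo extensional equality (Theorem~\ref{thm:iso}), and of
their \emph{equipotency} (Corollary~\ref{cor:equi}). These use no external
result. Only to name the common class of functions do we quote classical
theorems on the $\lambda$-calculus, as \cite{Kra12a} does.
\end{enumerate}
Our tools (canonical models, tightness, erasure of labels) are classical, and
are credited in Section~\ref{sec:related}.

\subsubsection{Roadmap}
Section~\ref{sec:lip} and Appendix~\ref{app:canonical} prove adequacy.
Section~\ref{sec:ticl}, which is independent of them, proves the isomorphism.
Section~\ref{sec:related} compares our proofs with earlier ones.
Appendix~\ref{app:reading} justifies our reading of the semantics and is not
used in the proofs.

\section{Basic Logic of interactive Proofs (LiP)}\label{sec:lip}
\subsection{Syntactically}
The language and the laws are those of \cite{Kra12a}, in a more compact
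notation.

\begin{definition}[Language]
Fix a finite set $\Ag$ of \emph{agents} $a,b,c,\ldots$, one of which is the
communication medium $\CM$. The \emph{messages} $M$ and the \emph{formulas}
$\phi\in\Fm$ are given by
\begin{align*}
M &::= a \mid \Kc_a \mid \Sc_a \mid (M,M) \mid \sg{M}{a},\\
\phi &::= P \mid \neg\phi \mid \phi\land\phi \mid [i]\phi .
\end{align*}
An \emph{atom} $P$ is either one of countably many propositional variables or
a constant $\kn{a}{M}$ (``$a$ knows $M$''). An \emph{index} $i$ is a triple
$(M,a,\Com)$ with $\Com\subseteq\Ag$. For $i=(M,a,\Com)$:
\begin{itemize}
\item $[i]\phi$ is Kramer's $M:_a^{\Com}\phi$ (``$M$ can prove $\phi$ to $a$
before the community $\Com$'');
\item $\kk{i}$ abbreviates $\kn{a}{M}$;
\item $j\rhd i$ (``$j$ reviews $i$'') means that
$j=(\sg{M}{a},b,\Com\cup\{a\})$ for some $b\in\Com\cup\{a\}$.
\end{itemize}
The connectives $\to$ and $\leftrightarrow$ are defined as usual, and $\top$
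is $\kn{a}{a}$.
\end{definition}
\noindent
Kramer also leaves room for application-specific data among the messages.
Adding such data does not affect the proof of adequacy.

A \emph{Boolean valuation} is a set $s\subseteq\Fm$ such that $\neg\phi\in s$
iff $\phi\notin s$, and $\phi\land\psi\in s$ iff $\phi,\psi\in s$. These are
the truth assignments of propositional logic, with the atoms and the formulas
$[i]\phi$ as letters. A \emph{tautology} is a formula that belongs to all of
them.

\begin{definition}[Axioms and rules]
An \emph{LiP-theory} is a set of formulas that contains all tautologies, all
\emph{term axioms}
\[
\begin{array}{ll}
\kn{a}{a}, & \kn{a}{M}\to\kn{a}{\sg{M}{a}},\\[2pt]
\kn{a}{\sg{M}{b}}\to\kn{a}{(M,b)},\quad &
(\kn{a}{M}\land\kn{a}{M'})\leftrightarrow\kn{a}{(M,M')},
\end{array}
\]
and all formulas
\begin{itemize}
\item $[i](\phi\to\psi)\to([i]\phi\to[i]\psi)$ \hfill (K)
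\item $[i]\phi\to(\kk{i}\to\phi)$ \hfill (epistemic truthfulness)
\item $[i]\phi\to\neg[i]\neg\phi$ \hfill (proof consistency)
\item $[i]\phi\to[j](\kk{i}\land[i]\phi)$, for $j\rhd i$ \hfill (peer review)
\item $[M,a,\Com']\phi\to[M,a,\Com]\phi$, for $\Com\subseteq\Com'$
\hfill (group decomposition)
\end{itemize}
and that is closed under the rules
\begin{itemize}
\item from $\phi$ and $\phi\to\psi$ infer $\psi$ \hfill (MP)
\item from $\phi$ infer $[i]\phi$ \hfill (N)
\item from $\kn{a}{M}\to\kn{a}{M'}$ infer
$[M',a,\Com]\phi\to[M,a,\Com]\phi$\\ \mbox{}\hfill (epistemic antitonicity).
\end{itemize}
The least LiP-theory that includes $\Gamma$ is written $\Cl(\Gamma)$, and
$\vdash_{\LiP}\phi$ means $\phi\in\Cl(\emptyset)$.
\end{definition}

\begin{fact}[Propositional completeness]\label{fact:pc}
If $\Delta\subseteq\Fm$ contains all tautologies and is closed under MP, then
$\phi\in\Delta$ if and only if $\phi$ belongs to every Boolean valuation that
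includes $\Delta$.
\end{fact}
\begin{proof}
Suppose that $\phi$ belongs to every such valuation. By propositional
compactness, $\delta_1\to(\cdots\to(\delta_n\to\phi))$ is a tautology for some
$\delta_1,\ldots,\delta_n\in\Delta$, and MP gives $\phi\in\Delta$. The converse
is trivial.
\end{proof}

\subsection{Semantically}
\begin{definition}[Structures]
For a set $D$ of messages, let $\cl_a(D)$ be the least superset of
$D\cup\{a\}$ that is closed under pairing, unpairing, signing
$M\mapsto\sg{M}{a}$, and signature analysis $\sg{M}{b}\mapsto(M,b)$.

A \emph{structure} $\Mod$ consists of a (possibly empty) set $\St$ of states,
a set $\msgs_a(s)$ of messages for each agent $a$ and state $s$, a relation
$R_i\subseteq\St\times\St$ for each index $i$, and a truth value for each
propositional variable at each state. Satisfaction treats $\neg$ and $\land$
classically, and
\begin{align*}
s\models\kn{a}{M} &\quad\text{:iff}\quad M\in\cl_a(\msgs_a(s)),\\
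s\models[i]\phi &\quad\text{:iff}\quad
  t\models\phi\text{ whenever } s\R{i}t .
\end{align*}
Let $\Thy(\Mod)$ be the set of formulas true at all states. Write $M\leq_aM'$
if every state that satisfies $\kn{a}{M}$ satisfies $\kn{a}{M'}$.
\end{definition}

\begin{definition}[Models]\label{def:model}
An \emph{LiP-model} is a structure in which:
\begin{enumerate}
\item[(F1)] if $j\rhd i$ and $s\R{j}t$, then $t\models\kk{i}$;
\item[(F2)] if $s\models\kk{i}$, then $s\R{i}s$;
\item[(F3)] for all $s$ and $i$ there is $t$ such that $s\R{i}t$;
\item[(F4)] if $j\rhd i$ and $s\R{j}t\R{i}u$, then $s\R{i}u$;
\item[(F5)] if $\Com\subseteq\Com'$ and $s\R{(M,a,\Com)}t$,
  then $s\R{(M,a,\Com')}t$;
\item[(F6)] if $M\leq_aM'$ and $s\R{(M,a,\Com)}t$,
  then $s\R{(M',a,\Com)}t$.
\end{enumerate}
We write $\models\phi$ if $\phi\in\Thy(\Mod)$ for every LiP-model $\Mod$.
\end{definition}

\begin{remark}[Reading of the semantics]\label{rem:reading}
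These are Kramer's six conditions on abstract accessibility, with two points
settled in the way that his own proof needs.
\begin{enumerate}
\item The set of states is arbitrary, and $\msgs_a(s)$ may be infinite, as in
his completeness proof. States need not be his concrete input histories.
\item The signature condition (F1) applies to \emph{each} reviewer $j$. As
printed in \cite{Kra12a}, it gives $t\models\kk{i}$ only when $s\R{j}t$ holds
for \emph{all} $j\rhd i$ together. Our models satisfy that weaker condition,
so completeness for them implies completeness for the printed version.
\end{enumerate}
With two or more agents, the other reading of either point makes adequacy
false (Appendix~\ref{app:reading}).
\end{remark}

\subsection{Results}
In any structure, define the \emph{relaxed accessibility} $R_i^+\supseteq R_i$
by
\[
\boxed{\;s\Rp{i}t\quad\text{:iff}\quad
\text{for all $\phi$, if $s\models[i]\phi$ then $t\models\phi$.}\;}
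\]
The structure is \emph{tight} if $R_i^+=R_i$ for all $i$. For $n=2,4,5,6$, let
(F$n^+$) be (F$n$) with $R^+$ in place of $R$ \emph{in the conclusion only}.
Thus (F$n$) implies (F$n^+$), and the two coincide in a tight structure.

\begin{lemma}[Correspondence]\label{lem:corr}
For every structure $\Mod$, the set $\Thy(\Mod)$ is an LiP-theory if and only
if $\Mod$ satisfies
\textup{(F1), (F2$^+$), (F3), (F4$^+$), (F5$^+$)} and \textup{(F6$^+$)}.
\end{lemma}
\begin{proof}
By the truth conditions, $\Thy(\Mod)$ always contains the tautologies and K,
and is closed under MP and N. It contains the term axioms, since these restate
the closure conditions of $\cl_a$. For each of the five remaining laws, we
write out what it means for $\Thy(\Mod)$ to obey it.
\begin{itemize}
\item \emph{Epistemic truthfulness:} if $s\models\kk{i}$, then for all $\phi$,
$s\models[i]\phi$ implies $s\models\phi$. This is (F2$^+$).
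\item \emph{Proof consistency:} no state satisfies both $[i]\phi$ and
$[i]\neg\phi$. A state satisfies both exactly when it has no $R_i$-successor,
so this is (F3).
\item \emph{Peer review:} if $j\rhd i$, $s\R{j}t$ and $s\models[i]\phi$, then
(a) $t\models\kk{i}$, and (b) $u\models\phi$ whenever $t\R{i}u$. Since
$s\models[i]\top$ always holds, (a) for all $\phi$ is (F1). And (b) for all
$\phi$ is (F4$^+$).
\item \emph{Group decomposition:} the formulas $[i']\phi\to[i]\phi$ lie in
$\Thy(\Mod)$ for all $\phi$ exactly when $R_i\subseteq R_{i'}^+$. So this law
is (F5$^+$).
\item \emph{Epistemic antitonicity:} the premise lies in $\Thy(\Mod)$ exactly
when $M\leq_aM'$. The conclusion has the form just considered, so closure
under this rule is (F6$^+$).\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Canonical structure]\label{lem:can}
For every LiP-theory $L$ there is a tight structure $\Mod_L$ with
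$\Thy(\Mod_L)=L$. Its states are the Boolean valuations $s\supseteq L$, and
$s\models\phi$ iff $\phi\in s$.
\end{lemma}
\begin{proof}
By two applications of Fact~\ref{fact:pc}; see Appendix~\ref{app:canonical}.
\end{proof}

\begin{theorem}[Adequacy]\label{thm:adequacy}
For the models of Definition~\ref{def:model} and every formula $\phi$,
\[
\vdash_{\LiP}\phi\quad\text{if and only if}\quad\models\phi .
\]
\end{theorem}
\begin{proof}
\emph{Soundness.} If $\Mod$ is an LiP-model, then $\Thy(\Mod)$ is an
LiP-theory by Lemma~\ref{lem:corr}, and so includes $\Cl(\emptyset)$.

\emph{Completeness.} Let $L$ be an LiP-theory. Since $\Thy(\Mod_L)=L$, the
structure $\Mod_L$ satisfies the conditions of Lemma~\ref{lem:corr}. Being
tight, it is an LiP-model. Hence every valid formula lies in $L$. Now take
$L=\Cl(\emptyset)$.
\end{proof}

\begin{corollary}[Strong adequacy]\label{cor:strong}
For all $\Gamma,\Lambda\subseteq\Fm$ and $\phi\in\Fm$, the following are
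equivalent:
\begin{enumerate}
\item $(\bigwedge\Lambda_0\to\phi)\in\Cl(\Gamma)$ for some finite
$\Lambda_0\subseteq\Lambda$;
\item in every LiP-model $\Mod$ with $\Gamma\subseteq\Thy(\Mod)$, every state
that satisfies all of $\Lambda$ satisfies $\phi$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $L=\Cl(\Gamma)$. A model as in (2) has $L\subseteq\Thy(\Mod)$ by
Lemma~\ref{lem:corr}, so (1) implies (2). Conversely, (2) applied to $\Mod_L$
says that every Boolean valuation including $L\cup\Lambda$ contains $\phi$. By
compactness this stays true with some finite $\Lambda_0\subseteq\Lambda$ in
place of $\Lambda$. Thus $(\bigwedge\Lambda_0\to\phi)\in\Thy(\Mod_L)=L$.
\end{proof}

\section{Interactive programs from non-interactive programs}\label{sec:ticl}
\subsection{Typed interactive Combinatory Logic (TiCL)}
\begin{definition}[iCL and TiCL \cite{Kra12a}]
The terms of interactive Combinatory Logic (iCL) are
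\[
T ::= x\mid\Kc_a\mid\Sc_a\mid TT\qquad(a\in\Ag),
\]
where $x$ ranges over infinitely many variables. Application, which Kramer
writes as pairing, associates to the left. A \emph{step of agent $a$},
written $T\to_aT'$, rewrites one subterm by one of the rules
\[
\Kc_aXY\to_aX,\qquad \Sc_aXYZ\to_aXZ(YZ).
\]
Types are built from type variables with $\to$. In TiCL, given a set $\Gamma$
of assumptions $x:\varphi$, the judgements $\Gamma\vdash T:\varphi$ are
generated as follows:
\begin{itemize}
\item $x$ has type $\varphi$ if $(x:\varphi)\in\Gamma$;
\item $\Kc_a$ has all types $\varphi\to(\psi\to\varphi)$;
\item $\Sc_a$ has all types
$(\varphi\to(\psi\to\chi))\to((\varphi\to\psi)\to(\varphi\to\chi))$;
\item $TT'$ has type $\psi$ if $T$ has type $\varphi\to\psi$ and $T'$ has type
$\varphi$.
\end{itemize}
Ordinary CL and TCL have the same definitions without subscripts.
\end{definition}

In either calculus, \emph{extensional equality} $\approx$ is, as usual, the
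least congruence on terms that includes all reduction steps and is closed
under the following rule: from $Tx\approx T'x$, where $x$ occurs in neither
$T$ nor $T'$, infer $T\approx T'$.

\subsection{Isomorphism and equipotency}
Let $|T|$ be the CL-term obtained from the iCL-term $T$ by deleting all
subscripts. Conversely, let $U^a$ be the iCL-term obtained from the CL-term
$U$ by giving every combinator the subscript $a$. Both maps commute with
application, and $|U^a|=U$.

\begin{theorem}[$\mathrm{TiCL}\cong\mathrm{TCL}$]\label{thm:iso}
For all iCL-terms $T,T'$ and CL-terms $U$:
\begin{enumerate}
\item $\Gamma\vdash T:\varphi$ in TiCL iff $\Gamma\vdash|T|:\varphi$ in TCL;
\item $|T|\to U$ iff there is a step $T\to_aT''$, for some $a$, with
$|T''|=U$;
\item $T\approx T'$ iff $|T|\approx|T'|$.
\end{enumerate}
Hence, for all $\Gamma$ and $\varphi$, erasure induces a bijection between the
TiCL-terms and the TCL-terms of type $\varphi$ under $\Gamma$, both taken
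modulo $\approx$. These bijections commute with application.
\end{theorem}
\begin{proof}
The terms $T$ and $|T|$ are the same tree, up to subscripts at the leaves.

For (1), a typing derivation assigns types to the nodes of this tree, subject
to local conditions that do not depend on subscripts.

For (2), every agent has both rules. So a node is a redex, in either term,
exactly when it is a $\Kc$ applied to two arguments or an $\Sc$ applied to
three, whatever the subscript. Contracting it rearranges the arguments in the
same way in both terms.

For (3), both maps preserve application, occurrences of variables and
reduction steps, and therefore preserve $\approx$. Moreover,
\[
\Kc_axy\approx x\approx\Kc_bxy
\qquad\text{and}\qquad
\Sc_axyz\approx xz(yz)\approx\Sc_bxyz .
\]
So $\Kc_a\approx\Kc_b$ and $\Sc_a\approx\Sc_b$, and thus $T\approx|T|^a$ for
every $T$. Hence $|T|\approx|T'|$ implies
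$T\approx|T|^a\approx|T'|^a\approx T'$.

The induced map is well defined and injective by (1) and (3). It is surjective
by (1) and $|U^a|=U$.
\end{proof}
\noindent
In \cite{Kra12a}, $\cong$ stands for a composite of Curry-Howard
correspondences. Its content is that a type has a TiCL-term under given
assumptions exactly when it has a TCL-term under them. This already follows
from (1) and $|U^a|=U$. Parts (2) and (3) add that corresponding terms compute
alike.

To speak of functions, fix a \emph{coding}: a type $\nu$, closed CL-terms
$\overline{n}$ of type $\nu$ for $n\in\mathbb{N}$, and a relation $\leadsto$
that is either reduction in finitely many steps or $\approx$. A closed term
$F$ \emph{represents} $f:\mathbb{N}^k\to\mathbb{N}$ if it has the type
$\nu\to\cdots\to\nu$ with $k$ arguments and, whenever
$|N_1|=\overline{n_1},\ldots,|N_k|=\overline{n_k}$,
\[
FN_1\cdots N_k\leadsto N\quad\text{for some $N$ with }
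|N|=\overline{f(n_1,\ldots,n_k)} .
\]
So the inputs may be spread over the agents in any way. The same definition
applies to TCL, where erasure is the identity.

\begin{corollary}[Equipotency]\label{cor:equi}
For every coding, TiCL and TCL represent the same functions. For the Church
numerals at $\nu=(P\to P)\to(P\to P)$, with $P$ a type variable and $\leadsto$
taken as $\approx$, these are the extended polynomials.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:iso}, $F$ represents $f$ if and only if $|F|$ does: use (1)
for the type, and (2) repeatedly or (3) for $\leadsto$. Since erasure is
surjective, the first claim follows.

The second claim now concerns TCL alone, and is classical. The standard
translations between CL and the $\lambda$-calculus preserve application and
types, and induce mutually inverse bijections between $\approx$-classes and
$\beta\eta$-classes \cite{HS08}. By Schwichtenberg's theorem
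\cite{Sch76,Zak07}, the functions definable up to $\beta\eta$ in the simply
typed $\lambda$-calculus at this $\nu$ are the extended polynomials. These are
the compositions of projections, the constants $0$ and $1$, addition,
multiplication, and the conditional ``if $n=0$ then $m$ else $m'$''.
\end{proof}
\noindent
The second claim needs its restriction on the coding. At higher numeral types,
further functions are definable up to $\beta\eta$, already without agents
\cite{Zak07}.

\section{Related work}\label{sec:related}
We first compare our arguments with Kramer's, to whom both principal theorems
are due, and then name the sources of our methods.

\subsection{Proofs}
\subsubsection{Adequacy}
The proof in \cite{Kra12a} also uses the canonical model. It treats the modal
case of the Truth Lemma in forty numbered steps, and then verifies the six
conditions one by one on maximally consistent sets. This calls on laws derived
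beforehand, among them regularity, proof conjunctions, authentic knowledge and
the unprovability of falsehood. Soundness is a separate argument.

We keep the model but dispense with all derivations inside LiP. The modal case
is one application of Fact~\ref{fact:pc}, and the six verifications are
replaced by the lemma that already proves soundness. This also avoids a gap:
the seriality argument in \cite{Kra12a} applies the regularity rule to a member
of a maximally consistent set, which need not be a theorem.

In a sequel \cite{Kra12b}, Kramer recovers an earlier axiomatisation of LiP as
an extension of a logic of non-monotonic proofs, and simplifies its semantic
interface. That route develops a second logic with its own derived laws. The
paper \cite{LOS22}, despite its title, concerns a different, probabilistic
justification logic.

\subsubsection{Isomorphism}
The proof in \cite{Kra12a} composes
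$\mathrm{TiCL}\cong\mathrm{iIL}\cong\mathrm{IL}\cong\mathrm{TCL}$, where IL is
Intuitionistic Logic and iIL its interactive version. The outer links are
Curry-Howard correspondences, and the middle link rests on the separate paper
\cite{Kra13}. Erasure replaces all three. It also supplies the preservation of
computations that is needed to pass from the isomorphism to equipotency.

\subsection{Concepts}
Canonical models are due to Lemmon and Scott \cite{LS77}, Makinson
\cite{Mak66} and Cresswell \cite{Cre67}; see \cite{Gol16} for their history.
Lemma~\ref{lem:can} is their construction, with maximally consistent sets
viewed as Boolean valuations. Tightness goes back to Thomason \cite{Tho72} and
Fine \cite{Fin75}. Obtaining correspondence and completeness from one argument
is the theme of work by Sambin \cite{Sam80} and Kracht \cite{Krc93} around
Sahlqvist's theorem. Lemma~\ref{lem:corr} is an elementary instance of that
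idea, arranged to cover also the antitonicity rule. It uses none of their
theorems.

Labelling symbols, copying the rules for each label, and moving reductions
between the labelled and the unlabelled system is a standard technique in term
rewriting. Zantema's semantic labelling \cite{Zan95} is a well-known example.
Theorem~\ref{thm:iso} rests on recognising iCL as a labelled copy of CL.

\section{Conclusion}
\subsection{Assessment}
For the abstract semantics, the adequacy of LiP needs only propositional
compactness and one reading of each law. The isomorphism and equipotency of
TiCL and TCL need only the observation that all agents follow the same rules.

\subsection{Future work}
By Appendix~\ref{app:reading}, LiP is incomplete for concrete input histories
as soon as there are two agents. It would be worthwhile to axiomatise that
semantics. We have not treated the finite-model property or the decidability
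of LiP.

\appendix
\section{Completeness proof: the canonical structure}\label{app:canonical}
\begin{proof}[Proof of Lemma~\ref{lem:can}]
Take as states the Boolean valuations $s\supseteq L$. Let a propositional
variable be true at $s$ when it belongs to $s$, and put
\[
\msgs_a(s):=\{M\mid(\kn{a}{M})\in s\},\qquad
s/i:=\{\phi\mid[i]\phi\in s\},
\]
\[
s\R{i}t\quad\text{:iff}\quad s/i\subseteq t .
\]
We check that membership obeys the clauses that define satisfaction.
\begin{itemize}
\item For variables, $\neg$ and $\land$, this holds by definition.
\item Since $s$ contains the term axioms, $\cl_a(\msgs_a(s))=\msgs_a(s)$. This
gives the clause for $\kn{a}{M}$.
\item The set $s/i$ includes $L$ by N, and is closed under MP by K. By
Fact~\ref{fact:pc}, $[i]\phi\in s$ iff $\phi$ belongs to every Boolean
valuation $t\supseteq s/i$. These valuations include $L$, so they are exactly
the states $t$ with $s\R{i}t$.
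\end{itemize}
Hence $s\models\phi$ iff $\phi\in s$, by induction on $\phi$. The definitions
of $R_i$ and $R_i^+$ now say the same thing, so the structure is tight.
Finally, $\Thy(\Mod_L)=L$ by Fact~\ref{fact:pc}.
\end{proof}

\section{Other readings of the semantics}\label{app:reading}
An \emph{input history} in \cite{Kra12a} is a finite sequence $s$ of events
``agent $c$ receives $M$'', subject to an unforgeability constraint that will
not matter here. The set $\msgs_{\CM}(s)$ consists of all messages received in
$s$. For $c\neq\CM$, the set $\msgs_c(s)$ consists of those received by $c$.

\begin{proposition}[Failure of adequacy under other readings]
Suppose that there is an agent $a\neq\CM$.
\begin{enumerate}
\item The formula $\kn{a}{\Kc_a}\to\kn{\CM}{\Kc_a}$ is true at every input
history, but is not a theorem of LiP.
\item Peer review fails in some structure that satisfies \textup{(F2)--(F6)}
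and the weaker form of \textup{(F1)} in Remark~\ref{rem:reading}. This
structure has no forged signatures: all formulas
$\kn{b}{\sg{M}{c}}\to\kn{c}{M}$ are true at all its states.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), no closure operation creates an occurrence of $\Kc_a$, and every
agent can extract every subterm of a message. So for any agent $c$, we have
$\Kc_a\in\cl_c(D)$ iff $\Kc_a$ occurs in a member of $D$. At an input history
$\msgs_a(s)\subseteq\msgs_{\CM}(s)$, so the formula is true there.

To refute it, take two states $s$ and $\omega$. At $\omega$, every agent holds
every message. At $s$, let $\msgs_a(s)=\{\Kc_a\}$, and $\msgs_c(s)=\emptyset$
for $c\neq a$. Let $u\R{i}t$ :iff $t\models\kk{i}$. At $s$, every signature
occurring in a message known to an agent is that agent's own. Hence
$\kn{b}{\sg{M}{c}}\to\kn{c}{M}$ is true at both states, which gives (F1). The
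state $\omega$ witnesses (F3), and the other conditions are immediate. So this
is an LiP-model. The formula fails at $s$, and by soundness it is not a
theorem.

For (2), modify this model by making $R_{(M,\CM,\Ag)}$ the universal relation,
for every $M$. Conditions (F2) and (F3) survive any enlargement. Condition (F4)
holds because each relation still depends only on its second argument.
Condition (F5) holds because only the largest community is affected, and (F6)
because the change is the same for all $M$.

Every index $i=(M,c,\Com)$ has a reviewer $j$ whose relation is unchanged: any
reviewer if $\Com\cup\{c\}\neq\Ag$, and otherwise the one with agent $a$. So the
weaker form of (F1) holds. But for $i=(\Kc_a,\CM,\Ag)$ and its reviewer
$j=(\sg{\Kc_a}{\CM},\CM,\Ag)$, we have $s\R{j}s$ and $s\not\models\kk{i}$. Thus
$[i]\top\to[j](\kk{i}\land[i]\top)$ fails at $s$.
\end{proof}

\end{document}
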